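# The Choice of Threshold for Support Vector Machines with a Reject Option

Claude

*Autonomous unpublished manuscript*

**Abstract**

A support vector machine (SVM) with a reject option withholds its decision when the discriminant function is at most $\delta$ in absolute value. In the existing risk bounds, the threshold $\delta$ enters only through a constant. We show that it determines the rate of convergence. Consider a fixed Sobolev kernel in dimension $D$, and a conditional probability of smoothness $\beta\in(1,2]$ that crosses its critical values with nonzero gradient. With $\delta=1/2$, the SVM attains the minimax rate $n^{-2\beta/(2\beta+D)}$. With any other threshold, its best rate over the usual range of regularization parameters is exactly $n^{-2/(2+D)}$, for each distribution in the class. The excess hinge risk obeys the slower lower bound too, so the faster rate cannot be obtained from the comparison inequality. The cause is a symmetry, absent from the loss, that emerges near the boundary of the reject region.

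**Keywords:** classification, hinge loss, minimax rates, obstacle problem, reject option, Sobolev kernels, support vector machines

## 1. Introduction

Let $(X,Y)$ be a random pair in $\mathcal X\times\{-1,1\}$ and let $\eta(x)=\mathbb P\{Y=1|X=x\}$. A discriminant function $f$ and a threshold $0<\delta<1$ define a classifier that reports $\operatorname{sgn}f(x)$ if $|f(x)|>\delta$ and rejects otherwise. If an error costs 1 and a rejection costs $d\in(0,1/2)$, its risk is
$$L_{d,\delta}(f)=\mathbb P\{Yf(X)<-\delta\}+d\,\mathbb P\{|f(X)|\le\delta\}.$$
The optimal rule rejects when $d\le\eta\le1-d$ (Chow, 1970). We write $L_d^*$ for its risk and $\mathcal E_\delta(f)=L_{d,\delta}(f)-L_d^*$.

Bartlett and Wegkamp (2008) proposed to fit $f$ using the generalized hinge loss
$$\phi_d(z)=(1-z)_++\frac{1-2d}{d}\,z_-,$$
where $z_\pm=\max\{\pm z,0\}$. With $L_{\phi_d}(f)=\mathbb E\phi_d(Yf(X))$ and $L^*_{\phi_d}$ its minimum, their Theorem 2 gives
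$$\mathcal E_\delta(f)\le\frac d\delta\left(L_{\phi_d}(f)-L^*_{\phi_d}\right),\qquad 0<\delta\le1/2,\tag{1}$$
and the same inequality with constant 1 for $1/2\le\delta\le1-d$. They note that $\delta=1/2$ gives the best constant, and describe it as a compromise between rejecting rarely and rejecting often. The later bounds of Wegkamp (2007) and Wegkamp and Yuan (2011) give the same rate for all $\delta\in[d,1-d]$.

We ask whether the threshold really affects only the constant. We take $\mathcal X=\mathbb R^D/\mathbb Z^D$, to avoid edge effects, and fix an integer $m>3D/4$. Let $\mathcal H$ be the Sobolev space with norm $\|f\|^2=\|f\|_2^2+\|\nabla^mf\|_2^2$. Its reproducing kernel is $\sum_{k\in\mathbb Z^D}\cos(2\pi k\cdot(x-x'))/(1+|2\pi k|^{2m})$. Given $n$ independent copies of $(X,Y)$, the SVM with a reject option is
$$\widehat f=\arg\min_{f\in\mathcal H}\ \frac dn\sum_{i=1}^n\phi_d(Y_if(X_i))+\frac\lambda2\|f\|^2,\qquad\lambda=h^{2m+1}.\tag{2}$$
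The function $\widehat f$ does not depend on $\delta$. We prove that thresholding it at $1/2$ is minimax optimal, and that every other threshold loses a power of $n$. For $D=1$ and twice differentiable $\eta$, the two rates are $n^{-4/5}$ and $n^{-2/3}$.

Polynomial rates for kernel SVMs are usually proved by bounding the excess hinge risk (Steinwart and Scovel, 2007; Blanchard et al., 2008; Loustau, 2008; Hamm and Steinwart, 2021). We show that this route cannot give the optimal rate for (2). Cabannes and Vigogna (2023) bypass the comparison inequality and obtain exponential rates for the standard SVM, under conditions that force a function in the model to classify perfectly. Paccolat et al. (2020) study the band of support vectors around a noiseless boundary by heuristic scaling arguments.

The rate $n^{-2\beta/(2\beta+D)}$ is familiar for plug-in rules (Audibert and Tsybakov, 2007; see Herbei and Wegkamp, 2006, for the reject option). Risk expansions under regularity conditions like ours are known for kernel density and nearest neighbor rules (Hall and Kang, 2005; Samworth, 2012). The gain at $\delta=1/2$ resembles the gain from smoothing the maximum score estimator with a symmetric kernel (Horowitz, 1992), but here the SVM does the smoothing itself. We know of no earlier result in which the threshold changes the rate of an SVM with a reject option.

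Section 2 introduces a one-dimensional problem that describes $\widehat f$ near the boundary of the reject region. Section 3 states the rates. Section 4 justifies the one-dimensional description, and Section 5 treats the small values of $\lambda$ for which it fails.

## 2. The Transition Profile

Let $y_*(x)=1$ if $\eta(x)\ge1/2$ and $y_*(x)=-1$ otherwise. Put
$$\bar\eta=\max\{\eta,1-\eta\},\qquad\zeta=\bar\eta-(1-d),\qquad\Delta=|\zeta|,\qquad\chi(x,y)=\mathbf 1[y=y_*(x)].$$
Thus $\Delta$ is the distance from $\eta$ to $\{d,1-d\}$, and the Bayes discriminant function is $y_*\mathbf 1[\zeta>0]$. In terms of $z=y_*(x)f(x)$, a check of cases gives
$$d\phi_d(yf(x))=d+(1-d-\chi)z+(1-2d)z_-+d\chi(z-1)_++d(1-\chi)(z+1)_-\tag{3}$$
and
$$\mathcal E_\delta(f)=\mathbb E\,\Delta\,\mathbf 1\big[\{z>\delta\}\triangle\{\zeta>0\}\big]+\mathbb E(\bar\eta-d)\mathbf 1[z<-\delta].\tag{4}$$

For $0<z<1$, the conditional mean of (3) has slope $-\zeta$, which is small near $\Gamma=\{\zeta=0\}$. The kinks at 0 and 1 have different sizes, but both are large compared with this slope, so both should act as hard constraints. This motivates the functional
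$$J(U)=\int_{\mathbb R}\Big\{\tfrac12U^{(m)}(t)^2+|t|\,\big|U(t)-\mathbf 1[t>0]\big|\Big\}\,dt,$$
defined on functions $U:\mathbb R\to[0,1]$ that are locally in the Sobolev space $H^m$. Unlike the loss, $J$ is invariant under $U(t)\mapsto1-U(-t)$.

**Proposition 1** *For every integer $m\ge1$, the functional $J$ has a unique minimizer $U$, with the following properties.*

*(i) $U(-t)=1-U(t)$, and $U=1$ on $[T,\infty)$ for some finite $T$.*

*(ii) There are nonnegative, locally finite measures $\nu_0$ and $\nu_1$, supported on $\{U=0\}$ and $\{U=1\}$ respectively, such that*
$$(-1)^mU^{(2m)}=t+\nu_0-\nu_1.\tag{5}$$
*The derivatives of $U$ up to order $\max\{m,2\}$ are bounded, and $\{U=\delta\}$ is a null set for $0<\delta<1$.*

*(iii) For some $c>0$, we have $U(t)-1/2\ge c\min\{t,1\}$ for all $t\ge0$.*

We prove this in the appendix. Define
$$\kappa(\delta)=\int_{\{U>\delta\}\triangle(0,\infty)}|t|\,dt.$$
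By (i) and (iii), $\kappa(1/2)=0$. Since $U$ is continuous and $U(0)=1/2$, we have $\kappa(\delta)>0$ for every other $\delta$.

## 3. The Threshold and the Rate of Convergence

We work with the following distributions. They satisfy the margin condition of Bartlett and Wegkamp (2008) with exponent 1. The Hölder norm $C^{\beta-1}$ includes the supremum norm, and is the Lipschitz norm when $\beta=2$.

**Definition 2** *For $1<\beta\le2$ and $M>2$, let $\mathcal P(\beta,M)$ be the class of distributions for which $X$ has a density $p$, the set $\Gamma$ is nonempty, and*
$$p,\ \eta,\ 1-\eta\ge\frac1M,\qquad\|p\|_{C^{\beta-1}},\ \|\nabla\eta\|_{C^{\beta-1}}\le M,\qquad|\nabla\eta|\ge\frac1M\ \text{ on }\Big\{\Delta\le\frac1M\Big\}.$$
*We call a sequence $\lambda_n$ admissible if $\lambda_n\to0$ and $n\lambda_n^{D/(2m)}\to\infty$.*

Admissibility is the usual requirement that the effective dimension $\lambda^{-D/(2m)}$ tends to infinity more slowly than $n$. Below, $c$ and $C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $D,m,d,\beta,M$ and $\delta$, and are uniform for $\delta$ in compact subsets of $(0,1)$.

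**Theorem 3** *(a) For $\delta=1/2$ and $h=n^{-1/(2\beta+D)}$,*
$$\sup_{\mathcal P(\beta,M)}\mathbb E\,\mathcal E_{1/2}(\widehat f)\le Cn^{-2\beta/(2\beta+D)}.$$
*If $M$ is large enough, this is the minimax rate over all classifiers with a reject option.*

*(b) For $\delta\ne1/2$, every distribution in $\mathcal P(\beta,M)$ and every admissible sequence $\lambda_n$,*
$$\liminf_{n\to\infty}\ n^{2/(2+D)}\,\mathbb E\,\mathcal E_\delta(\widehat f)>0.$$
*The rate $n^{-2/(2+D)}$ is attained at $h=n^{-1/(2+D)}$.*

**Remark 4** *Part (b) with $\delta=1/4$, combined with (1), shows that the expected excess $\phi_d$-risk is at least of order $n^{-2/(2+D)}$ for every admissible sequence. Both choices of $h$ in the theorem are admissible. Hence no oracle inequality for the $\phi_d$-risk, however sharp, yields part (a) through (1).*

*The theorem concerns a fixed kernel. We make no claim about kernels with shrinking bandwidth, or about the nearly interpolating regime $\lambda=O(n^{-2m/D})$.*

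The theorem rests on two results. The first gives a finite sample bound and the exact first-order cost of the threshold.

**Theorem 5** *For every distribution in $\mathcal P(\beta,M)$ and $n^{-1/(2+D)}\le h\le c$,*
$$\mathbb E\,\mathcal E_\delta(\widehat f)\le C\Big\{\big(\delta-\tfrac12\big)^2h^2+h^{2\beta}+\frac1{nh^D}\Big\}.\tag{6}$$
*If the distribution is fixed, $h\to0$ and $nh^{2+D}\to\infty$, then*
$$h^{-2}\,\mathbb E\,\mathcal E_\delta(\widehat f)\to\kappa(\delta)\,G,\qquad G=\int_\Gamma\big(p|\nabla\eta|\big)^{\frac{2m-1}{2m+1}}>0.\tag{7}$$
*The integral is with respect to surface measure, and is a sum if $D=1$.*

The second shows that the $h^2$ term cannot be avoided by regularizing less.

**Proposition 6** *Fix a distribution in $\mathcal P(\beta,M)$ and $0<\delta<1$. If $\lambda_n$ is admissible and $nh^{2+D}$ is bounded, then $\liminf_n n^{2/(2+D)}\,\mathbb E\,\mathcal E_\delta(\widehat f)>0$.*

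**Proof [Proof of Theorem 3]** Both upper bounds follow from (6). For the lower bound in (b), every subsequence has a further subsequence along which $nh^{2+D}$ tends to infinity or stays bounded. Apply (7) in the first case and Proposition 6 in the second. Their proofs hold along subsequences.

The minimax bound uses a standard construction. Let $X$ be uniform and let
$$\eta_0(x)=1-d+\tfrac12\min\{d,\tfrac12-d\}\sin(2\pi x_1),\qquad r=n^{-1/(2\beta+D)}.$$
Choose at least $cr^{1-D}$ disjoint balls of radius $r$ with centers $x^j$ on $\{x_1=0\}$. Let $\psi$ be smooth, supported in the unit ball, and equal to 1 on the ball of radius $1/2$. For large $M$ and $n$, all the functions
$$\eta_0(x)+r^\beta\sum_j\epsilon_j\psi\big((x-x^j)/r\big),\qquad\epsilon_j=\pm1,$$
define members of $\mathcal P(\beta,M)$.

The part of the $j$th inner ball where $|\eta_0-(1-d)|\le r^\beta/2$ has volume at least $cr^{D-1+\beta}$. There, $\zeta$ has sign $\epsilon_j$ and $\Delta\ge r^\beta/2$. Sample distributions that differ in one $\epsilon_j$ have Kullback–Leibler divergence at most $Cnr^{D+2\beta}=C$. By (4) and Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the maximal expected excess risk of any classifier is at least $cr^{1-D}r^{D-1+2\beta}=cr^{2\beta}$. ■

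## 4. Approximation of the SVM by the Profile

We construct a function that nearly satisfies the population optimality conditions, and compare it with $\widehat f$ by strong convexity. Such comparisons are standard (Steinwart and Christmann, 2008, Chapter 5). To get the correct rate, we also use the kinks of the loss to absorb the sampling noise away from $\Gamma$.

Write $\mathrm P$ for the law of $(X,Y)$ and $\mathbb P_n$ for the empirical measure. Put $d'=1/2-d$, $c_0=\frac12\min\{d',1/M\}$ and $\mathcal N=\{\Delta<c_0\}$. On any ball of small fixed radius that meets $\mathcal N$, the function $\zeta$ has derivative at least $1/(2M)$ in some fixed direction. Three facts follow:

- Each $x\in\mathcal N$ with small $\Delta(x)$ is within $C\Delta(x)$ of $\Gamma$.
- The set $\{\Delta\le t\}$ has volume at most $Ct$.
- Its intersection with a cube of side $r$ has volume at most $Cr^{D-1}t$.

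For a constant $A\ge1$, to be fixed in Lemma 8, let
$$S=\{\Delta\le Ah\},\qquad W(v)=\int_{S^c}\Delta|v|.$$
Throughout, $h$ is smaller than a suitable constant.

**Lemma 7** *The set $S$ is covered by a family $\mathcal Q$ of at most $Ch^{1-D}$ cubes of side $Ch$, centered on $\Gamma$, such that for all $v\in\mathcal H$,*
$$\sum_{j=0}^mh^j\int_S|\nabla^jv|\le C\big\{W(v)/h+\sqrt\lambda\|v\|\big\},\tag{8}$$
$$h^{D+1}\sum_{Q\in\mathcal Q}\min\big\{1,\sup_Q|v|\big\}^2\le C\big\{W(v)+\lambda\|v\|^2\big\}.\tag{9}$$

**Proof** Center the cubes at a maximal $h$-separated subset of $\Gamma$. If their side is a large enough multiple of $h$, they cover $S$ and each contains a ball $B_Q\subset S^c$ of radius $h$. They have bounded overlap and lie in $\{\Delta\le Ch\}$, which bounds their number.

Approximate $v$ on $Q$ by a polynomial of degree less than $m$. The Poincaré and Sobolev inequalities, with the equivalence of norms on such polynomials, give
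$$\sup_Q|v|+h^{-D}\sum_{j=0}^mh^j\int_Q|\nabla^jv|\le C(a_Q+b_Q),$$
where $a_Q=h^{-D}\int_{B_Q}|v|$ and $b_Q=h^{m-D/2}\|\nabla^mv\|_{L_2(Q)}$. We have $\sum a_Q\le Ch^{-D-1}W(v)$ and $\sum b_Q^2\le Ch^{-D-1}\lambda\|v\|^2$. Now (8) follows from the Cauchy–Schwarz inequality, and (9) from $\min\{1,a+b\}^2\le2a+2b^2$. ■

We shall bound increments of the loss from below by functions of the form
$$g_v(x,y)=s_+v(x)_++s_-v(x)_-+(s_0v(x)-b)_+,\tag{10}$$
where $s_+,s_-,s_0\in[-1,1]$ and $b\in[c,1]$ are functions of $(x,y)$ that do not depend on $v$. On $\{\Delta<2c_0\}$, define $\alpha=(p/|\nabla\eta|^{2m})^{1/(2m+1)}$.

**Lemma 8** *For a suitable $A$, there are a smooth function $f_0=y_*z_0$, a family $g_v$ of the form (10), and a function $e(x,y)\ge0$ with the following properties.*

*(a) $0\le z_0\le1$ and $\lambda\|f_0\|^2\le Ch^2$. Off $S$, $z_0=\mathbf 1[\zeta>0]$. On $S$, $|z_0-U(\alpha\zeta/h)|\le Ch^{\beta-1}$.*

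*(b) For all $v$, we have $d\phi_d(y(f_0+v))-d\phi_d(yf_0)\ge g_v-e$, where $\mathrm Pe\le Ch^4$. Off $S$, $e=0$ and $\mathbb E[g_v|X]\ge c\Delta|v|$.*

*(c) With $B(v)=\mathrm P\{y_*(f_0+v)<-\delta\}$, every $v\in\mathcal H$ satisfies*
$$\mathrm Pg_v+\lambda\langle f_0,v\rangle\ge c\{W(v)+B(v)\}-Ch^\beta\sqrt\lambda\|v\|.$$

**Proof** *The function $f_0$.* Let $\alpha_h$ and $\zeta_h$ be the convolutions of $\alpha$ and $\zeta$ with an even mollifier of width $h$, and let $\tau=\alpha_h\zeta_h$ on $\mathcal N$. Since $\alpha\ge c$ and $|\zeta_h-\zeta|\le Ch^\beta$, we can fix $A$ so that, on $\mathcal N\cap\{\Delta\ge Ah/2\}$, both $\tau$ and $\alpha\zeta$ have the sign of $\zeta$ and modulus greater than $(T+1)h$. On the cubes of $\mathcal Q$ we have $\Delta\le Ch$, and the usual mollifier estimates give
$$|\tau-\alpha\zeta|\le Ch^\beta,\qquad|\nabla\tau-\alpha\nabla\zeta|\le Ch^{\beta-1},\qquad|\nabla^j\tau|\le Ch^{\beta-j}\quad(2\le j\le m+1).\tag{11}$$
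By the choice of $\alpha$, it follows that
$$|\nabla\tau|^{2m}\tau=p\zeta+O(h^\beta).\tag{12}$$

Next convolve $U,\nu_0,\nu_1$ with an even mollifier of width $\Lambda h\le1$, where $\Lambda$ is a large constant. The results $\tilde U,\tilde\nu_0,\tilde\nu_1$ still satisfy (5). Since $U''$ is bounded and $U'$ vanishes where $U\in\{0,1\}$, we have $|\tilde U-U|\le C\Lambda^2h^2$ and
$$\tilde U\le C\Lambda^2h^2\ \text{ on }\operatorname{supp}\tilde\nu_0,\qquad1-\tilde U\le C\Lambda^2h^2\ \text{ on }\operatorname{supp}\tilde\nu_1.\tag{13}$$
Set $z_0=\tilde U(\tau/h)$ on $S$ and $z_0=\mathbf 1[\zeta>0]$ elsewhere. Then $z_0$ is smooth and vanishes near $\{\eta=1/2\}$, so $f_0$ is smooth. Also $|\nabla^mf_0|\le Ch^{-m}\mathbf 1_S$. This proves (a).

*The minorant.* Write $u=y_*v$. Suppose that $0\le w_0\le(2-\mathbf 1_{\mathcal N})d'$ and $0\le w_1\le d$. By (3), the increment of the loss in (b) is at least
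$$(1-d-\chi-w_0+\chi w_1)u+d'\mathbf 1_{\mathcal N}\,(z_0+u+\delta/2)_--\{w_0z_0+\chi w_1(1-z_0)\}.\tag{14}$$
We take $g_v$ to be the sum of the first two terms, and $e$ to be the term in braces. The first term has conditional mean $(-\zeta-w_0+\bar\eta w_1)u$.

Off $S$, choose
$$w_0=(2-\mathbf 1_{\mathcal N})d'\,\mathbf 1[\zeta<0,\,u<0],\qquad w_1=d\,\mathbf 1[\zeta>0,\,u>0].$$
Then $e=0$. The conditional mean is at least $c\Delta|u|$, because $(2-\mathbf 1_{\mathcal N})d'\ge2\Delta$ when $\zeta<0$, and $-\zeta+d\bar\eta=(1-d)(1-\bar\eta)\ge c$.

On $S$, choose $w_0$ and $w_1$ by
$$pw_0=h|\nabla\tau|^{2m}\tilde\nu_0(\tau/h),\qquad p\bar\eta w_1=h|\nabla\tau|^{2m}\tilde\nu_1(\tau/h).$$
On bounded intervals, $\tilde\nu_i\le C/(\Lambda h)$ with $C$ independent of $\Lambda$. We fix $\Lambda$ so that $w_0,w_1\le\min\{d,d'\}$. On each $Q\in\mathcal Q$, the function $\tau$ has derivative at least $c$ in a fixed direction, so $\int_Q\tilde\nu_i(\tau/h)\le Ch^D$. Hence $\int_S(w_0+w_1)\le Ch^2$, and (13) gives $\mathrm Pe\le Ch^4$. This proves (b).

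*The optimality condition.* By (5) and (12), the contribution of $S$ to the expectation of the first term of (14) is
$$-h(-1)^m\int_S\tilde U^{(2m)}(\tau/h)|\nabla\tau|^{2m}u+O\Big(h^\beta\int_S|u|\Big).\tag{15}$$
Let $\mathcal Mq=\operatorname{div}(q\nabla\tau/|\nabla\tau|^2)$. For smooth $F$ supported in $[-T-1,T+1]$, integration by parts gives $\int_SF'(\tau/h)q=-h\int_SF(\tau/h)\mathcal Mq$. After $m$ applications, the main term of (15) becomes
$$-h^{m+1}\int_S\tilde U^{(m)}(\tau/h)\,\mathcal M^m\big(|\nabla\tau|^{2m}u\big).$$
By (11) and the product and chain rules,
$$\mathcal M^m\big(|\nabla\tau|^{2m}u\big)=(\nabla\tau)^{\otimes m}\cdot\nabla^mu+\sum_{j<m}O\big(h^{\beta-1-m+j}|\nabla^ju|\big),$$
$$\nabla^mz_0=h^{-m}\tilde U^{(m)}(\tau/h)(\nabla\tau)^{\otimes m}+O(h^{\beta-1-m}).$$
Now add $\lambda\int\nabla^mf_0\cdot\nabla^mv=h^{2m+1}\int_S\nabla^mz_0\cdot\nabla^mu$ to (15). The leading terms cancel. By (8), what remains has modulus at most
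$$Ch^\beta\sum_{j=0}^mh^j\int_S|\nabla^jv|\le Ch^{\beta-1}W(v)+Ch^\beta\sqrt\lambda\|v\|.$$
The right side also bounds $\lambda|\int f_0v|\le h^3\int|v|$.

Off $S$, the first term of (14) contributes at least $cW(v)$, which absorbs $Ch^{\beta-1}W(v)$ for small $h$. The second term of (14) has expectation at least $c\,\mathrm P\{X\in\mathcal N,\ z_0+u<-\delta\}$. Finally, $\mathrm P\{X\notin\mathcal N,\ z_0+u<-\delta\}\le CW(v)$. This proves (c). ■

The next lemma controls the sampling noise. Its point is the factor $t$ in the bound on $\mathbb E\Xi^2$: only a strip around $\Gamma$ contributes. Write $\sigma_r=(nr^D)^{-1/2}$.

**Lemma 9** *Let $g_v$ have the form (10), let $\varepsilon>0$, and suppose that $\max\{\rho,\sigma_\rho\}\le t\le1$. Put $w=\sigma_\rho+\Delta\mathbf 1[\Delta>t]$. There are an event $\Omega$ and a random variable $\Xi$, with*
$$\mathbb P(\Omega^c)\le C_\varepsilon\rho^4,\qquad\mathbb E\,\Xi^2\le C_\varepsilon\,t\,\sigma_\rho^2\rho^{2m},$$
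*such that on $\Omega$, for all $v\in\mathcal H$,*
$$|(\mathbb P_n-\mathrm P)g_v|\le\varepsilon\int w|v|+\Xi\|v\|.$$

**Proof** For a cube $Q$ of side $r$, define
$$\|v\|_Q=r^{-D}\int_Q|v|+r^{m-D/2}\|\nabla^mv\|_{L_2(Q)},\qquad\xi_Q=\sup_v\frac{|(\mathbb P_n-\mathrm P)(\mathbf 1_Qg_v)|}{r^D\|v\|_Q}.$$
When $Q$ is rescaled to the unit cube, $\|\cdot\|_Q$ is equivalent to the $H^m$ norm, for which point evaluations are uniformly bounded. The first two terms of (10) are positively homogeneous in $v$. The third vanishes on $Q$ unless $\|v\|_Q\ge c$. In that case, dividing it by $\|v\|_Q$ gives $(s_0\tilde v-\theta b)_+$ with $\|\tilde v\|_Q=1$ and $0\le\theta\le C$.

To each term, apply symmetrization, the contraction principle, and the Khintchine–Kahane inequality in Hilbert space (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorems 4.12 and 4.7). Let $n_Q$ be the number of observations in $Q$. If $nr^D\ge1$, we obtain, for every $k\ge1$,
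$$\mathbb E\,\xi_Q^k\le C_k(nr^D)^{-k}\,\mathbb E\,n_Q^{k/2}\le C_k\sigma_r^k.\tag{16}$$

Call a dyadic cube *good* if $nr^D\ge1$ and $\xi_Q\le\varepsilon w_Q$, where $w_Q=\inf_Qw$. Call it *bad* otherwise. By (16) and $w\le2$, every dyadic cube satisfies
$$\mathbb P\{Q\text{ is bad}\}\le C_{k,\varepsilon}\min\{1,\sigma_r/w_Q\}^k.$$
Let $\Omega$ be the event that $[0,1)^D$ is good. Then $\mathbb P(\Omega^c)\le C_{k,\varepsilon}\rho^{Dk/2}$.

On $\Omega$, start from $[0,1)^D$ and split a cube whenever all its children are good. This ends in a finite partition into good cubes, each of which has a bad child. Summing over the partition gives the asserted inequality with $\Xi^2=\sum_Q\xi_Q^2r_Q^{2m+D}$. Set $\Xi=0$ off $\Omega$. By the Cauchy–Schwarz inequality, for every $k\ge2$,
$$\mathbb E\,\Xi^2\le C_{k,\varepsilon}\sum_rr^{2m}\sigma_r^2I_r,\qquad I_r=\sum_{Q'}|Q'|\min\{1,\sigma_r/w_{Q'}\}^k,$$
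where $r\le1$ is dyadic and $Q'$ runs over the dyadic cubes of side $r/2$.

The cubes $Q'$ that meet $\{\Delta\le t+Cr\}$ have total volume at most $C(t+r)$ and satisfy $w_{Q'}\ge\sigma_\rho$. On the others, $w_{Q'}\ge\Delta/2$ pointwise, so they contribute at most $C\min\{\sigma_r,t(\sigma_r/t)^k\}$ to $I_r$. Therefore
$$I_r\le Ct\,\sigma_r/\sigma_\rho\quad(r\le\rho),\qquad I_r\le Ct\,(\rho/r)^{Dk/2-1}\quad(r>\rho).$$
The sum over $r\le\rho$ is geometric because $2m>3D/2$. The sum over $r>\rho$ is geometric for large $k$. Both are at most $Ct\sigma_\rho^2\rho^{2m}$. ■

**Proof [Proof of Theorem 5]** Let $v=\widehat f-f_0$. By the definition of $\widehat f$ and Lemma 8(b),
$$\mathbb P_ng_v+\lambda\langle f_0,v\rangle+\frac\lambda2\|v\|^2\le\mathbb P_ne.$$
Since $\sigma_h\le h$, Lemma 9 applies with $\rho=h$ and $t=Ah$, and it gives $\mathbb E\Xi^2\le C\lambda\sigma_h^2$. By (8), $\int w|v|\le CW(v)+C\sigma_h\sqrt\lambda\|v\|$. Choose $\varepsilon$ small, and use Lemma 8(c) and Young's inequality. On $\Omega$ we get
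$$R:=W(v)+B(v)+\lambda\|v\|^2\le C\big(h^{2\beta}+\sigma_h^2+\Xi^2/\lambda+\mathbb P_ne\big).$$
Hence
$$\mathbb E[R\mathbf 1_\Omega]\le C(h^{2\beta}+\sigma_h^2),\qquad\mathbb P(\Omega^c)\le Ch^4.\tag{17}$$

Put $\widehat z=y_*\widehat f$. Off $S$, a decision different from the Bayes decision requires $|v|\ge\min\{\delta,1-\delta\}$. So (4) gives
$$\mathcal E_\delta(\widehat f)=\int_Sp\Delta\,\mathbf 1\big[\{\widehat z>\delta\}\triangle\{\zeta>0\}\big]+O(R).\tag{18}$$
For $Q\in\mathcal Q$, Lemma 8(a) shows that
$$|\widehat z-U(\alpha\zeta/h)|\le Ch^{\beta-1}+\sup_Q|v|\qquad\text{on }Q\cap S.\tag{19}$$
By Proposition 1(i) and (iii), the indicator in (18) vanishes on $Q\cap S$ unless $\Delta\le Ch\theta_Q$, where
$$\theta_Q=|\delta-\tfrac12|+h^{\beta-1}+\min\{1,\sup_Q|v|\}.$$
The cube $Q$ therefore contributes at most $Ch^{D+1}\theta_Q^2$. Summing with (9), we find
$$\mathcal E_\delta(\widehat f)\le C\big\{(\delta-\tfrac12)^2h^2+h^{2\beta}+R\big\}.$$
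As $\mathcal E_\delta\le1$, inequality (6) follows from (17).

For (7), let $E\subset[-T,T]$ be a Borel set whose boundary is null. Use $\zeta$ as a local coordinate near $\Gamma$ and substitute $\zeta=hs$. Dominated convergence gives
$$h^{-2}\int_Sp\Delta\,\mathbf 1[\alpha\zeta/h\in E]\to\int_\Gamma\frac p{\alpha^2|\nabla\eta|}\int_E|t|\,dt=G\int_E|t|\,dt.\tag{20}$$
With $E=\{U>\delta\}\triangle(0,\infty)$, the limit is $\kappa(\delta)G$. It remains to bound the error made in replacing $\widehat z$ by $U(\alpha\zeta/h)$ in (18).

Fix a small $\epsilon>0$. By (9) and (17), the cubes with $\sup_Q|v|>\epsilon$ contribute $o(h^2)$ in expectation, as do the term $O(R)$ on $\Omega$ and the event $\Omega^c$. On the other cubes, for small $h$, (19) shows that the indicator changes only where $|U(\alpha\zeta/h)-\delta|\le2\epsilon$. By (20), these points contribute at most
$$h^2\Big(G\int_{\{|U-\delta|\le2\epsilon\}}|t|\,dt+o(1)\Big).$$
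The integral tends to zero with $\epsilon$, by Proposition 1(ii). ■

## 5. Small Regularization Parameters

When $nh^{2+D}$ is bounded, the sampling noise is strong enough to pull $\widehat f$ to zero at many points where the Bayes rule does not reject.

**Proof [Proof of Proposition 6]** Here constants may also depend on the distribution and on the bound for $nh^{2+D}$, and $n$ is large. Define $r$ by $\sigma_rr^{2m}=\lambda$, and write $\sigma=\sigma_r$. Since $(n^{1/D}r)^{2m-D/2}=\lambda n^{2m/D}$, admissibility gives $\sigma\to0$. The bound on $nh^{2+D}$ gives
$$\max\{h,r\}\le Cn^{-1/(2+D)}\le C\sigma.$$
It therefore suffices to prove $\mathbb E\,\mathcal E_\delta(\widehat f)\ge c\sigma^2$. Let $t$ be a constant multiple of $\sigma$ with $t\ge\max\{\sigma,Ah,4M\sqrt D\,r\}$.

*Local bounds on $\widehat f$.* Keep $f_0$ from Lemma 8 and let $v=\widehat f-f_0$. On $\{\Delta\le t\}$, redefine $g_v$ by taking $w_0=2t\mathbf 1[u<0]$ and $w_1=4t\mathbf 1[u>0]$ in (14). There, the conditional mean of $g_v$ is at least $t|v|$, and the term in braces is at most $4t$. Thus $\mathrm Pg_v\ge c\int(t+\Delta)|v|$, and
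$$\mathbb P_ng_v+\frac\lambda2\|\widehat f\|^2\le\frac\lambda2\|f_0\|^2+4t\,\mathbb P_n\{\Delta\le t\}.$$
Apply Lemma 9 with $\rho=r$, so that $\mathbb E\Xi^2\le C\lambda\sigma^2$. Together with $\lambda\|f_0\|^2\le Ch^2$ and Young's inequality, this yields an event $\Omega$ with $\mathbb P(\Omega)\to1$ and
$$\mathbb E\Big[\mathbf 1_\Omega\Big(\sigma\int|v|+\lambda\|\widehat f\|^2\Big)\Big]\le C\sigma^2.\tag{21}$$

Near a point of $\Gamma$, the set $\{t/2\le\zeta\le3t/4\}$ has volume at least $ct$. We can therefore find a family $\mathcal R$ of at least $c\sigma r^{-D}$ nonoverlapping cubes of side $r$ inside $\{t/4\le\zeta\le t\}$. By (21) and $\lambda=\sigma r^{2m}$, the average over $Q\in\mathcal R$ of
$$\mathbb E\Big[\mathbf 1_\Omega\Big(r^{-D}\int_Q|\widehat f|+r^{2m-D}\|\nabla^m\widehat f\|_{L_2(Q)}^2\Big)\Big]$$
is bounded. By Markov's inequality, for every fixed $K\ge1$,
$$\frac1{|\mathcal R|}\sum_{Q\in\mathcal R}\mathbb P\{\|\widehat f\|_Q>K\}\le\frac CK+o(1).\tag{22}$$

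*An optimality condition.* Let $\psi$ be smooth, positive on the open unit cube and zero outside it. Let $\psi_Q$ be its translate and dilate on $Q\in\mathcal R$. Suppose that $\widehat z=y_*\widehat f$ is positive on $Q$. The one-sided derivative of the criterion (2) at $\widehat f$ in the direction $-y_*\psi_Q$ is nonnegative. By (3) and integration by parts,
$$\mathbb P_n[(1-d-\chi)\psi_Q]+d\,\mathbb P_n\big[\chi\mathbf 1[\widehat z>1]\psi_Q\big]\le\lambda|\langle\widehat f,\psi_Q\rangle|\le C_1\sigma\int_Q|\widehat f|.\tag{23}$$

The variable $Z_Q=(\sigma r^D)^{-1}\mathbb P_n[(1-d-\chi)\psi_Q]$ has bounded mean, and variance between $c$ and $C$. Since $nr^D\to\infty$, the Berry–Esseen theorem gives a constant $p_0>0$ with $\mathbb P\{Z_Q>2C_1\}\ge p_0$ for all $Q\in\mathcal R$. Choose $K$ so that the term $C/K$ in (22) is at most $p_0/2$.

By the Sobolev embedding into a Hölder space, there is an integer $N$ such that any $f$ with $\|f\|_Q\le K$ oscillates by at most $\delta$ on each of the $N^D$ congruent subcubes $Q'$ of $Q$. By Chebyshev's inequality, there is $c_N>0$ such that
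$$\min_{Q'}\mathbb P_n[\chi\mathbf 1_{Q'}\psi_Q]\ge c_Nr^D\tag{24}$$
with probability tending to one, uniformly in $Q$.

*Conclusion.* Suppose that $Z_Q>2C_1$, that $\|\widehat f\|_Q\le K$, and that (24) holds. We claim that $\widehat z$ is not positive throughout $Q$. If it were, (23) would apply, and there would be two cases.

- If $\widehat z\le2$ on $Q$, then (23) contradicts $Z_Q>2C_1$.
- If $\widehat z>2$ somewhere, then $\widehat z>1$ on a subcube. Now (23) gives $dc_N\le C_1K\sigma$, which is false for large $n$.

Hence $\widehat z\le0$ somewhere in $Q$, and so $\widehat z\le\delta$ on a whole subcube. Since $\zeta\ge t/4$ there, this subcube contributes at least $c\sigma r^D$ to (4). The expected fraction of cubes in $\mathcal R$ that satisfy the three conditions is at least $p_0/2-o(1)$. Thus $\mathbb E\,\mathcal E_\delta(\widehat f)\ge c|\mathcal R|\sigma r^D\ge c\sigma^2$. ■

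## Appendix A. Proof of Proposition 1

*Existence and symmetry.* A minimizing sequence is bounded in $H^m$ on every bounded interval. Weak lower semicontinuity and Fatou's lemma give a minimizer. By strict convexity of the first term of $J$, two minimizers differ by a polynomial. This polynomial is integrable, hence zero. Uniqueness implies $U(-t)=1-U(t)$.

*Finite transition.* We use an energy argument of a kind familiar for higher order equations (see Bernis, 1984). Let $V=1-U$, and for $r\ge1$ let
$$E(r)=\int_r^\infty\big\{\tfrac12(V^{(m)})^2+tV\big\}\,dt.$$
Multiply $V$ by a smooth cutoff that decreases from 1 to 0 on $I=[r,r+s]$. For $j\le m$ we have the interpolation inequality
$$s^j\|V^{(j)}\|_{L_2(I)}\le C\big(s^m\|V^{(m)}\|_{L_2(I)}+s^{-1/2}\|V\|_{L_1(I)}\big).$$
With $E_0=E(r)-E(r+s)$, minimality therefore gives $E(r)\le C(E_0+s^{-2m-1}E_0^2)$. If $E(r)>0$, take $s=E(r)^{1/(2m+1)}$ to get $E(r+s)\le(1-c)E(r)$. When we iterate, the step lengths are summable. So $E(T)=0$ for some finite $T$, which proves (i).

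*The equation.* Let $\nu=(-1)^mU^{(2m)}-t$. Nonnegative perturbations supported in $\{U<1\}$ show that $\nu\ge0$ there. Nonpositive perturbations show that $\nu\le0$ on $\{U>0\}$. This gives (5). Conversely, by convexity, a function with values in $[0,1]$ that satisfies (i) and (5), with $\nu_0$ and $\nu_1$ as in (ii), is the minimizer. This identifies $U$ in two cases:
$$m=1:\quad U'=\tfrac12(T^2-t^2)_+,\ \ T^3=\tfrac32;\qquad\quad m=2:\quad U'=\tfrac1{24}(T^2-t^2)_+^2,\ \ T^5=\tfrac{45}2.$$
For $m=2$, the measures $\nu_0$ and $\nu_1$ have atoms of mass $T^2/3$ at $-T$ and $T$, respectively. In both cases (ii) and (iii) are evident.

For general $m$, equation (5) shows that $U^{(2m-1)}$ is bounded. It also shows that $U$ is a polynomial of degree $2m+1$ on each component of $\{0<U<1\}$. This proves (ii).

*The crossing at $1/2$ for $m\ge3$.* The function $U$ minimizes $\int(U^{(m)})^2$ among functions with values in $[0,1]$ and the same value of $a=\int|t|\,|U-\mathbf 1[t>0]|\,dt$. This property is preserved by dilation, and so is (iii). We may therefore dilate $U$ so that $a=\pi^2/3$. Define
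$$g(\omega)=\int_{\mathbb R}U'(t)\cos\omega t\,dt,\qquad F(\omega)=2\int_0^\infty V(t)\sin\omega t\,dt.$$
Then $g=1-\omega F$ and $F(0)=0$. Since $V\ge0$, we also have $|F'|\le F'(0)=a$.

We compare $U$ with the function
$$H(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big\{\sum_{k\in\mathbb Z}\frac{\operatorname{sgn}k}{(x-k)^2}+\frac2x\Big\}.$$
Vaaler (1985, Lemma 5 and Theorem 6) shows that $|H|\le1$, and that $\frac12\int H'(x)e^{-2\pi i\omega x}dx$ equals
$$g_0(\omega)=\pi\omega(1-\omega)\cot\pi\omega+\omega$$
for $0<\omega<1$ and vanishes for $\omega\ge1$. Thus $U_0(t)=\{1+H(t/2\pi)\}/2$ takes values in $[0,1]$, and its derivative has cosine transform $g_0$. We have $1-H(x)=O(x^{-3})$ as $x\to\infty$, and $g_0(\omega)=1-\pi^2\omega^2/3+O(\omega^3)$ as $\omega\downarrow0$. So $U_0$ also has $a=\pi^2/3$.

With $s=1-\omega$, the partial fraction expansion of the cotangent gives
$$0\le g_0(\omega)=2\omega\sum_{k\ge1}\frac{s^2}{k^2-s^2}\le\frac{as^2}{1+s}.$$
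Now use $m\ge3$, Plancherel's identity, the minimality of $U$, and $(1+s)^{-2}\le1-3s/4$:
$$\int_1^\infty\omega^4g^2\le\int_0^\infty\omega^{2m-2}g^2\le\int_0^1\omega^4g_0^2\le a^2\int_0^1\omega^4s^4\Big(1-\frac{3s}4\Big)d\omega=\frac{a^2}{1008}<0.011.$$
By the Cauchy–Schwarz inequality, $\int_1^\infty|g|<0.061$. The function $q=g/\omega=1/\omega-F$ has Lipschitz constant less than $4.3$ on $[1,\infty)$. Hence $|q(1)|^3/12.9\le\int_1^\infty q^2<0.011$, and $|q(1)|<0.53$.

First let $0<t\le\pi$. Since $F(0)=0$, $F(1)<1.53$ and $|F'|\le a$, we have on $[0,1]$
$$g(\omega)\ge g_1(\omega):=1-\omega\min\{a\omega,\ 1.53+a(1-\omega)\}.$$
The function $g_1$ changes sign once, from positive to negative, at $\omega=\sqrt3/\pi$. With $s_1=(a-1.53)/(2a)$,
$$\int_0^1g_1=1-\frac a3+a\Big(s_1^2-\frac{s_1^3}3\Big)>0.117.$$
The weight $\sin(\omega t)/(\omega t)$ is nonnegative and decreasing in $\omega\in[0,1]$. Fourier inversion therefore gives
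$$\frac\pi t\Big(U(t)-\frac12\Big)=\int_0^\infty g(\omega)\frac{\sin\omega t}{\omega t}\,d\omega\ge0.117\,\frac{\sin\sqrt3}{\sqrt3}-0.061>0.005.$$

Finally let $t\ge\pi$. Start from $\pi V(t)=\int_0^\infty F(\omega)\sin\omega t\,d\omega$. Write $F=1/\omega-q$ on $[1,\infty)$ and integrate by parts to obtain
$$\pi V(t)=\frac1t\Big\{q(1)\cos t+\int_0^1F'\cos\omega t\,d\omega-\int_1^\infty\frac{\cos\omega t}{\omega^2}\,d\omega\Big\}-\int_1^\infty q\sin\omega t\,d\omega.$$
Since $\int_0^1|\cos\omega t|\,d\omega\le(1/2+1/(4\pi))^{1/2}<0.77$, the right side is at most
$$\frac{0.53+0.77a+1}\pi+0.061<1.36.$$
So $U(t)>0.56$ for $t\ge\pi$. This proves (iii). ■
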